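# An Approximate Hierarchical Singular Value Decomposition with Rank Exponent 7/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computing the hierarchical singular value decomposition of an order-$d$ tensor, given in hierarchical Tucker format on a binary tree with mode sizes at most $N$ and ranks at most $R$, traditionally takes $O(dNR^2+dR^4)$ operations. We introduce a randomized algorithm that computes an approximate decomposition in $O(dNR^2)+\widetilde O(d^{3/2}R^{7/2}/\varepsilon)$ operations, using exact arithmetic and classical matrix multiplication. With high probability, it returns every hierarchical singular value to relative accuracy $\varepsilon$, together with changes of basis that give nearly orthonormal singular vectors. It does not rewrite the transfer tensors, and it needs no assumption on conditioning or singular value decay. The exact hierarchical ranks are found in $O(dNR^2+dR^{7/2})$ operations. For the approximate decomposition, the exponent $7/2$ is optimal among algorithms without fast matrix multiplication, unless such algorithms can detect 4-cliques polynomially faster than exhaustive search.

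## 1. Introduction

The hierarchical Tucker decomposition (HTD) [2, 3] stores a tensor of order $d$ with mode sizes at most $N$ in $O(dNR+dR^3)$ numbers, where $R$ bounds the ranks on a binary dimension tree. Computations in this format are steered by the singular values of the matricizations at the nodes of the tree. These reveal the true ranks and determine how far the tensor can be truncated.

Grasedyck [3] showed how to compute this *hierarchical singular value decomposition* (HSVD) from an HTD in $O(dNR^2+dR^4)$ operations. That is a factor $R$ more than it takes to read the input. To our knowledge, the exponent 4 has not been lowered since, except by substituting fast matrix multiplication.

Leys, Meerbergen, Vannieuwenhoven, and Vivet [1] recently showed that randomization changes which traversal of the tree compresses a dense tensor fastest. One part of their algorithm stays deterministic: after each layer, they recompute an HSVD to restore a normal form. In an experiment with ranks near 1100, this step more than doubles the running time, while omitting it worsens the compression [1, Appendix B]. It is natural to ask whether randomization can lower the $R^4$ cost itself. Ordinary sketching cannot, since it spends $R^3$ operations per node on each singular value that it finds.

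This paper shows that about $\sqrt R$ contractions of a transfer tensor with a vector are enough to find all $R$ singular values. The results are as follows.

- On a binary tree, an HSVD with relative accuracy $\varepsilon$ in *every* singular value can be computed with high probability in $O(dNR^2)+\widetilde O(d^{3/2}R^{7/2}/\varepsilon)$ operations (Theorem 4.7). With fast matrix multiplication, $R^{7/2}$ becomes $R^{3.05}$.
- The exact hierarchical ranks can be computed with probability one in $O(dNR^2+dR^{7/2})$ operations. If nodes have up to $q$ children, the exponent is $q+1+1/q$ instead of $q+2$ (Theorem 4.2).
- Under the combinatorial 4-clique hypothesis, the exponent $7/2$ for the approximate HSVD is optimal without fast matrix multiplication. The same hypothesis forces exponent 4 at high accuracy (Theorem 5.1).

These are asymptotic results in exact arithmetic. The first improves on the classical bound when $R$ exceeds $d/\varepsilon^2$ by a polylogarithmic factor. Its changes of basis are returned as matrices and are not multiplied into the transfer tensors.

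The algorithm builds on several ideas from randomized linear algebra. Treating a few directions exactly and sampling the rest is the principle of Hutch++ [11], which has also been used for partial traces [12]. Here the directions must be chosen so that the error is small relative to a whole unknown matrix. For this we prove a matrix-valued version of the reweighting lemma of Cohen et al. [13], using a potential similar to Gurvits's capacity [15]. Improving a crude spectral bound by repeated halving goes back to [14]. The use of a matrix martingale to combine unbiased approximations follows [16]. Earlier sketching methods for tensor networks are discussed in Section 3.3.

Section 2 fixes notation and collects the probabilistic tools. Section 3 recalls the HTD and defines the problem. Section 4 presents and analyzes the algorithms, Section 5 proves the lower bounds, and Section 6 concludes.

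## 2. Preliminaries

### 2.1. Notation and cost model

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\preceq$ for the positive semidefinite (PSD) order. The pseudoinverse of $H$ is $H^\dagger$, and $H^{\dagger/2}$ is its square root. The notation $\widetilde G\approx_\varepsilon G$ means
$$(1-\varepsilon)G\preceq\widetilde G\preceq(1+\varepsilon)G .$$
A *Gaussian* array has independent standard normal entries. The letter $C$ denotes absolute constants, and $\widetilde O$ hides logarithmic factors.

We count exact real operations, and drawing a normal variable costs one operation. An SVD of an $m\times n$ matrix costs $O(mn\min\{m,n\})$. Matrix products are classical unless stated otherwise.

### 2.2. Random matrices

For a random matrix or vector, put $\|Z\|_{L_p}=(\mathbb E\|Z\|_2^p)^{1/p}$. Markov's inequality gives
$$\mathbb P\bigl(\|Z\|_2>e\|Z\|_{L_p}\bigr)\le e^{-p}.\tag{2.1}$$
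In this subsection, matrices have at most $R$ rows and columns, and $p\ge\max\{2,\log R\}$. We use three known facts.

*Khintchine inequalities.* If the $g_i$ are independent standard normal variables or random signs, then
$$\Bigl\|\sum_i g_iA_i\Bigr\|_{L_p}\le C\sqrt p\,\max\Bigl\{\Bigl\|\sum_iA_i^\top A_i\Bigr\|_2,\Bigl\|\sum_iA_iA_i^\top\Bigr\|_2\Bigr\}^{1/2}.\tag{2.2}$$
This follows by integrating [18, Theorem 1.5]. For vectors of any length, the classical version is
$$\Bigl\|\sum_ig_ia_i\Bigr\|_{L_p}\le\sqrt p\,\Bigl(\sum_i\|a_i\|^2\Bigr)^{1/2}.\tag{2.3}$$

*Martingales.* If $D_1,\dots,D_m$ are matrix martingale differences, then
$$\Bigl\|\sum_jD_j\Bigr\|_{L_p}^2\le e^2p\sum_j\|D_j\|_{L_p}^2.\tag{2.4}$$
For the Schatten $p$-norm this holds with constant $p-1$ [19, Section 4], and that norm is within a factor $R^{1/p}\le e$ of the spectral norm.

*Gaussian matrices* [20]. For an $a\times b$ Gaussian matrix with $a\ge b$, each of the bounds
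$$\sigma_{\min}\ge\sqrt a-\sqrt b-\sqrt{2p},\qquad\sigma_{\max}\le\sqrt a+\sqrt b+\sqrt{2p}\tag{2.5}$$
fails with probability at most $e^{-p}$.

The next lemma is Rudelson's argument [17] in the form that we need.

**Lemma 2.1.** *Let $Z_1,\dots,Z_k$, with $k\le R$, be independent copies of a random PSD matrix $Z$ with $\mathbb EZ\preceq I$. Put $\Delta=\|\frac1k\sum_lZ_l-\mathbb EZ\|_{L_p}$.*

*(a) We have $\Delta\le C(\theta+\theta^2)$, where $\theta^2=p\|Z\|_{L_p}/k$.*

*(b) Suppose $Z=A(g)^\top A(g)$, where $A(g)=\sum_ig_iA_i$ and $g$ is Gaussian. If $\sum_iA_iA_i^\top\preceq\lambda I$ with $\lambda\ge1$ and $k\ge p^2\lambda$, then $\Delta\le Cp\sqrt{\lambda/k}$.*

*Proof.* Symmetrize the sum with random signs and apply (2.2) conditionally on the $Z_l$. Since $\sum_lZ_l^2\preceq(\max_l\|Z_l\|_2)\sum_lZ_l$, the Cauchy–Schwarz inequality gives
$$\Delta\le\frac{C\sqrt p}{k}\bigl(k^{1/p}\|Z\|_{L_p}\bigr)^{1/2}\bigl(k(1+\Delta)\bigr)^{1/2}\le C'\theta\sqrt{1+\Delta}.$$
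Solving for $\Delta$ proves (a). In (b), we have $\sum_iA_i^\top A_i=\mathbb EZ\preceq I$. Hence (2.2) gives $\|Z\|_{L_p}=\|A(g)\|_{L_{2p}}^2\le Cp\lambda$, and (a) applies. ∎

## 3. Hierarchical Tucker decomposition

### 3.1. Definition

Let $\mathcal T$ be a binary dimension tree with $d$ leaves. Each node $t$ is identified with the set of modes below it, and $\mathcal A_t$ is the matricization of a tensor $\mathcal A$ with these modes as rows.

An HTD consists of a *frame* $F_t\in\mathbb R^{n_t\times r_t}$ at each leaf and a *transfer tensor* of size $r_{t_1}\times r_{t_2}\times r_t$ at each interior node $t$ with children $t_1,t_2$. Let $B_t\in\mathbb R^{r_{t_1}r_{t_2}\times r_t}$ be the matricized transfer tensor. The remaining frames are
$$F_t=(F_{t_1}\otimes F_{t_2})B_t .$$
At the root, $r_t=1$ and $F_t=\operatorname{vec}\mathcal A$. We assume only that $n_t\le N$ and $r_t\le R$. In particular, the frames may be ill conditioned or rank deficient, and the *representation rank* $r_t$ may exceed the *hierarchical rank* $\operatorname{rank}\mathcal A_t$.

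The *complementary frames* are defined from the root downwards by
$$E_{\mathrm{root}}=1,\qquad E_{t_1}=(F_{t_2}\otimes E_t)B_{t,1},\qquad E_{t_2}=(F_{t_1}\otimes E_t)B_{t,2}.$$
Here $B_{t,i}$ is the matricization of the transfer tensor whose columns are indexed by its $i$th mode. With the rows of $E_t$ suitably ordered, $\mathcal A_t=F_tE_t^\top$.

The *Gramians* are $G_t=F_t^\top F_t$ and $G_t^c=E_t^\top E_t$. The Gramians $G_t$ of the leaves cost $O(dNR^2)$ in total, and $G^c_{\mathrm{root}}=1$. Each of the other $3d-3$ Gramians is obtained from two earlier ones by a *Gram step*
$$\Gamma_B(G_1,G_2)=B^\top(G_1\otimes G_2)B,\tag{3.1}$$
where $B$ is a matricized transfer tensor. When the recursion for one Gramian is expanded, each transfer tensor appears in at most one step.

### 3.2. Approximate hierarchical SVD

**Definition 3.1.** Let $0\le\varepsilon<1$. An *$\varepsilon$-HSVD* of an HTD consists of matrices $X_t,\Sigma_t,Y_t$ for every nonroot node such that
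$$\mathcal A_t=U_t\Sigma_tV_t^\top,\qquad U_t=F_tX_t,\qquad V_t=E_tY_t .$$
The matrix $\Sigma_t$ must be diagonal with positive nonincreasing entries. All eigenvalues of $U_t^\top U_t$ and $V_t^\top V_t$ must lie in $[(1+\varepsilon)^{-1},(1-\varepsilon)^{-1}]$.

The factorization is exact, and only the orthonormality is approximate. Therefore $\Sigma_t$ has exactly $\operatorname{rank}\mathcal A_t$ diagonal entries, and
$$(1-\varepsilon)\sigma_i(\mathcal A_t)\le(\Sigma_t)_{ii}\le(1+\varepsilon)\sigma_i(\mathcal A_t)\quad\text{for every }i.\tag{3.2}$$
For $\varepsilon=0$, the matrices $F_tX_t\Sigma_t$ are the frames of the SVD-HTD form used in [1].

**Lemma 3.2.** *Given $\widetilde G_t\approx_\varepsilon G_t$ and $\widetilde G_t^c\approx_\varepsilon G_t^c$ for all nonroot nodes, an $\varepsilon$-HSVD can be computed in $O(dR^3)$ operations.*

*Proof.* Factor $\widetilde G_t=LL^\top$ and $\widetilde G_t^c=L_cL_c^\top$ with factors of full column rank. Put $\widehat F=F_t(L^\dagger)^\top$ and $\widehat E=E_t(L_c^\dagger)^\top$. The eigenvalues of $\widehat F^\top\widehat F$ and $\widehat E^\top\widehat E$ lie in the required interval.

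The approximate Gramians have the same kernels as the exact ones, so $\mathcal A_t=\widehat F(L^\top L_c)\widehat E^\top$. Compute a compact SVD $L^\top L_c=U\Sigma_tV^\top$, and take $X_t=(L^\dagger)^\top U$ and $Y_t=(L_c^\dagger)^\top V$. ∎

### 3.3. Existing algorithms

The standard algorithm [3, 4] orthogonalizes the frames and then computes the complementary Gramians. Both stages multiply transfer tensors by $R\times R$ matrices, at a cost of $\Theta(R^4)$ per node.

Randomized methods extend the range finder [5] to tensor networks by using sketches that follow the tree [6, 7, 8, 9]. See [10] for recent results on tensor trains. These methods contract each transfer tensor with at least as many vectors as the dimension of the subspace to be captured. They are effective when few singular values are wanted, but cost at least $R^4$ per node for the whole spectrum.

Sparse sketches do not directly help either. They would be fast on $B$, but in (3.1) they must first be multiplied by factors of $G_1$ and $G_2$, which makes them dense.

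## 4. A subquartic algorithm

### 4.1. Motivation

Consider one Gram step, padded with zeros so that all three dimensions equal $R$. Factor $G_i=P_i^\top P_i$ with $P_i\in\mathbb R^{R\times R}$. The desired matrix is
$$G=M^\top M,\qquad M=(P_1\otimes P_2)B\in\mathbb R^{R^2\times R}.$$
We cannot afford to form $M$. Let $M_1,\dots,M_R$ be its $R\times R$ blocks, so that $(M_i)_{jl}=M_{(i,j),l}$. Two kinds of slices are cheap:

- the *horizontal slice* $M(g)=\sum_ig_iM_i$;
- the *lateral slice* $M'(h)$, whose $i$th row is $h^\top M_i$.

Each costs $O(R^3)$. For $M(g)$, contract the first mode of the transfer tensor with $P_1^\top g$ and multiply the resulting matrix by $P_2$. The lateral slice is symmetric to this.

Neither kind suffices alone. If the range of $M$ is $\mathbb R^R\otimes e_1$, then every horizontal slice has rank at most one, although a single lateral slice determines $G$. For $e_1\otimes\mathbb R^R$ the roles are reversed. If the range is $\mathbb R^{\sqrt R}\otimes\mathbb R^{\sqrt R}$, then $\sqrt R$ slices are needed, of either kind. We will see that this last example is essentially the worst.

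### 4.2. Exact ranks

The algebraic form of this statement holds for any number of factors.

**Lemma 4.1.** *Let $\mathrm L\subseteq\mathrm V_1\otimes\dots\otimes\mathrm V_q$ be a subspace with $\dim\mathrm L<(k+1)^q$. For each $i$, let $\mathrm K_i\subseteq\mathrm V_i$ be the common kernel of $k$ Gaussian functionals, all drawn independently. Then $\mathrm L\cap(\mathrm K_1\otimes\dots\otimes\mathrm K_q)=\{0\}$ almost surely.*

*Proof.* We use induction on $q$. For $q=0$, the hypothesis says that $\mathrm L=\{0\}$.

Let $g_1,\dots,g_k$ define $\mathrm K_1$, and draw one more functional $g_{k+1}$. For $J\subseteq\{1,\dots,k+1\}$, consider the map on $\mathrm L$ that lists the contractions of the first mode with $g_j$, $j\in J$. Its rank is submodular in $J$. Almost surely, this rank equals a generic value $f(|J|)$. Hence $f$ is concave, and
$$f(k+1)-f(k)\le\frac{f(k+1)}{k+1}<(k+1)^{q-1}.$$

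The left side is the dimension of the space $\mathrm L'$ obtained by contracting $\mathrm L\cap(\mathrm K_1\otimes\mathrm V_2\otimes\dots\otimes\mathrm V_q)$ with $g_{k+1}$. By induction, $\mathrm L'$ almost surely meets $\mathrm K_2\otimes\dots\otimes\mathrm K_q$ only in zero. Thus contraction with $g_{k+1}$ almost surely annihilates $\mathrm L\cap(\mathrm K_1\otimes\dots\otimes\mathrm K_q)$. This intersection is independent of $g_{k+1}$, so it is almost surely zero. ∎

For trees that are not binary, frames and complementary frames are defined as in Section 3.1. At a node with $q$ children, each recursion then has $q$ Kronecker factors.

**Theorem 4.2.** *Fix $q\ge2$, and suppose that every interior node has between $2$ and $q$ children. All hierarchical ranks of an HTD can be computed, with probability one, in $O(dNR^2+dR^{q+1+1/q})$ operations.*

*Proof.* For each frame and complementary frame, we compute a matrix of full row rank with the same kernel. At the leaves this costs $O(dNR^2)$.

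Suppose that $F=(F_1\otimes\dots\otimes F_m)B$ with $2\le m\le q$, and that such a matrix $P_i$ is known for each $F_i$. Then $F_i$ is the product of an injective matrix and $P_i$. So $F$ has the same kernel as $M=(P_1\otimes\dots\otimes P_m)B$.

Put $k=\lfloor R^{1/m}\rfloor$. For each $i$, form the matrix obtained from $M$ by replacing $P_i$ with $\Omega_iP_i$, where $\Omega_i$ is Gaussian with $k$ rows. Stack these $m$ matrices. By Lemma 4.1, applied to the range of $M$, the stack almost surely has the same kernel as $M$.

If $\Omega_iP_i$ is applied first, forming the stack costs $O(kR^{m+1})$. The stack has $O(kR^{m-1})$ rows, so reducing it to full row rank has the same cost. There are $O(d)$ such steps. Finally, if $P$ and $P_c$ are the matrices found for $F_t$ and $E_t$, then $\operatorname{rank}\mathcal A_t=\operatorname{rank}(PP_c^\top)$. ∎

### 4.3. An efficient Gram step

We return to binary trees and the notation of Section 4.1. Define the linear maps
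$$\Phi(W)=\sum_iM_i^\top WM_i,\qquad\Phi^*(Z)=\sum_iM_iZM_i^\top .$$
They are adjoint to each other and preserve the PSD order. For a Gaussian vector $g$,
$$\Phi(I)=G,\qquad\Phi(hh^\top)=M'(h)^\top M'(h),\qquad\mathbb E\,M(g)^\top WM(g)=\Phi(W).$$
So lateral slices evaluate $\Phi$ exactly on a low-rank projector, and horizontal slices estimate it on the complementary projector.

By Lemma 2.1(b), the relative error of this estimate is controlled by the largest remaining eigenvalue of $\Phi^*(G^\dagger)$. This matrix has trace at most $R$. Removing its $k$ dominant directions and taking $k$ samples should therefore give an error of about $\sqrt R/k$. The difficulty is that these directions depend on the unknown $G^\dagger$. We work instead with an upper bound $H\succeq G$, which we improve iteratively.

Fix an integer $p\ge\max\{2,\log R\}$ and an accuracy $0<\eta\le1/4$. For a sufficiently large absolute constant $C_0$, put
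$$k=\bigl\lceil C_0\,p^{5/2}\sqrt R/\eta\bigr\rceil.\tag{4.1}$$
All random vectors below are freshly drawn Gaussian vectors in $\mathbb R^R$.

**Algorithm 4.1.** Refine$(H)$

1. Compute $y_l=M(g_l)H^{\dagger/2}h_l$ for $l=1,\dots,k$.
2. Compute an orthonormal basis $Q=[q_1,\dots,q_m]$ of their span, and put $\Pi=I-QQ^\top$.
3. Draw $g'_1,\dots,g'_k$ and return
$$\widehat G=\sum_{j=1}^m\Phi(q_jq_j^\top)+\frac1k\sum_{l=1}^kM(g_l')^\top\Pi M(g_l').$$

**Algorithm 4.2.** Gram$(B,G_1,G_2)$

1. If $k>R$, compute $H=G$ exactly and return it.
2. Initialize
$$H\leftarrow76R\Bigl(\frac1k\sum_{l=1}^kM(g_l)^\top M(g_l)+\sum_{l=1}^k\Phi(h_lh_l^\top)\Bigr).$$
3. Repeat $10p$ times: $H\leftarrow\text{Refine}(H)+H/4$.
4. Return $\text{Refine}(H)$.

In the following lemmas we assume that $k\le R$. We first analyze a single refinement.

**Lemma 4.3.** *Let $H\succeq G$. The output of Algorithm 4.1 is PSD and satisfies $\mathbb E[\widehat G\mid Q]=G$ and*
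$$-\zeta H\preceq\widehat G-G\preceq\zeta H,\qquad\text{where }\zeta=\|H^{\dagger/2}(\widehat G-G)H^{\dagger/2}\|_2 .$$
*With probability at least $1-e^{-p}$, the basis $Q$ is such that $\mathbb E[\zeta^p\mid Q]\le(\eta/3)^p$.*

*Proof.* The output is a sum of PSD matrices, and its conditional mean is $\Phi(QQ^\top)+\Phi(\Pi)=G$. Every $M_i$ vanishes on $\ker G\supseteq\ker H$. Hence so does $\widehat G-G$, which gives the two-sided bound.

The vectors $y_l$ have covariance $\rho=\Phi^*(H^\dagger)$, and $\operatorname{tr}\rho=\operatorname{tr}(GH^\dagger)\le R$. Put $\lambda=C_1p^3R/k$ with a large constant $C_1$, and let $z_l=(\rho+\lambda I)^{-1/2}y_l$. Then
$$\mathbb E\,z_lz_l^\top\preceq I,\qquad\mathbb E\|z_l\|^2\le R/\lambda .$$
The vector $z_l$ is bilinear in $(g_l,h_l)$. Applying (2.3) twice, with exponent $2p$, gives $\|z_lz_l^\top\|_{L_p}\le4p^2R/\lambda$.

Lemma 2.1(a) now applies with $\theta^2\le4/C_1$. Choose $C_1$ so that it gives $\Delta\le1/(2e)$. By (2.1), with probability at least $1-e^{-p}$,
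$$\frac1k\sum_ly_ly_l^\top\succeq\rho-\tfrac12(\rho+\lambda I)=\tfrac12(\rho-\lambda I).$$
Since $\Pi y_l=0$ for all $l$, this implies $\Pi\rho\Pi\preceq\lambda I$.

Fix a $Q$ with this property, and put $A_i=\Pi M_iH^{\dagger/2}$. Then
$$\sum_iA_i^\top A_i=H^{\dagger/2}\Phi(\Pi)H^{\dagger/2}\preceq I,\qquad\sum_iA_iA_i^\top=\Pi\rho\Pi\preceq\lambda I .$$
We have $\lambda\ge1$, and $k\ge p^2\lambda$ if $C_0$ is large. Lemma 2.1(b) bounds the conditional $L_p$ norm of $\zeta$ by
$$Cp\sqrt{\lambda/k}=C\sqrt{C_1}\,p^{5/2}\sqrt R/k,$$
which is at most $\eta/3$ for large $C_0$. ∎

Starting the iteration from a multiple of the identity would make the number of rounds depend on the condition number of $G$. Line 2 of Algorithm 4.2 avoids this. To analyze it, we show that changing the inner product of the second mode in a few directions makes horizontal sampling accurate. The lemma is needed only in the analysis.

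**Lemma 4.4.** *For all $\lambda,\mu>0$, there is a matrix $0\prec W\preceq I$ such that, with $D=\Phi(W)+\mu I$,*
$$W^{1/2}\Phi^*(D^{-1})W^{1/2}\preceq\lambda I\qquad\text{and}\qquad\operatorname{rank}(I-W)\le R/\lambda .$$
*The same holds if the $M_i$ have fewer than $R$ columns.*

*Proof.* Maximize
$$\lambda\log\det W-\log\det(\Phi(W)+\mu I)$$
over $0\prec W\preceq I$. The second term is bounded, and the first tends to $-\infty$ as $W$ becomes singular. So a maximizer $W$ exists.

The gradient at $W$ is $Z=\lambda W^{-1}-\Phi^*(D^{-1})$. Optimality gives $\operatorname{tr}(Z(W'-W))\le0$ for every symmetric $W'\preceq I$. Taking $W'=W-xx^\top$ shows that $Z\succeq0$. Taking $W'=I$ then shows that $Z(I-W)=0$. Consequently $W^{1/2}ZW^{1/2}=Z$, and
$$W^{1/2}\Phi^*(D^{-1})W^{1/2}=\lambda I-Z\preceq\lambda I .$$
This PSD matrix acts as $\lambda I$ on the range of $I-W$, and its trace is $\operatorname{tr}(\Phi(W)D^{-1})\le R$. The rank bound follows. ∎

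**Lemma 4.5.** *With probability at least $1-4e^{-p}$, line 2 of Algorithm 4.2 produces a matrix with $G\preceq H\preceq152e^{4p}G$.*

*Proof.* Both $G$ and $H$ vanish on $\ker G$. After restricting to a complement of this kernel and changing basis, we may assume that $G=I$, of order at most $R$. Write
$$S=\frac1k\sum_lM(g_l)^\top M(g_l),\qquad\Omega=[h_1,\dots,h_k].$$
Take $W$ and $D$ from Lemma 4.4 with $\lambda=2R/k$ and $\mu=1/(38R)$. They do not depend on the samples.

*Horizontal slices.* The matrices $A_i=W^{1/2}M_iD^{-1/2}$ satisfy the hypotheses of Lemma 2.1(b), and (4.1) gives $\Delta\le1/(2e)$. With probability at least $1-e^{-p}$,
$$S\succeq\frac1k\sum_lM(g_l)^\top WM(g_l)\succeq\Phi(W)-\tfrac12D .$$
Equivalently,
$$\Phi(W)\preceq2S+\mu I.\tag{4.2}$$

*Lateral slices.* Let $P$ be the orthogonal projector onto the range of $I-W$. It has rank at most $k/2$, and $W\succeq I-P$. By (2.5) and (4.1), with probability at least $1-2e^{-p}$, we have $\|\Omega\|_2\le3\sqrt R$ and $\|\Omega^\top Pv\|\ge\|Pv\|$ for all $v$. On this event,
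$$\|Pv\|\le\|\Omega^\top v\|+3\sqrt R\,\|(I-P)v\| .$$
Therefore $\|v\|^2\le2\|\Omega^\top v\|^2+(18R+1)\|(I-P)v\|^2$, and so
$$I\preceq19R\,(W+\Omega\Omega^\top).\tag{4.3}$$

Apply $\Phi$ to (4.3), and use $\Phi(I)=I$ and (4.2). This yields
$$I\preceq38R\,S+\tfrac12I+19R\,\Phi(\Omega\Omega^\top),$$
which implies $I\preceq H$.

Finally, $\mathbb E\operatorname{tr}H\le76R^2(1+k)\le152R^3$. By Markov's inequality, $\|H\|_2\le152R^3e^p\le152e^{4p}$ except with probability $e^{-p}$. ∎

**Proposition 4.6.** *Algorithm 4.2 returns a PSD matrix $\widehat G$. It uses $O(p^{7/2}\sqrt R/\eta)$ contractions of the transfer tensor with a vector, and $O(p^{7/2}R^{7/2}/\eta)$ operations in total.*

*Let $\mathcal F$ comprise all its random choices except the vectors $g'_l$ of the last refinement. There is an event determined by $\mathcal F$, of probability at least $1-25pe^{-p}$, on which the final $H$ satisfies $G\preceq H\preceq3G$ and*
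$$\mathbb E[\widehat G\mid\mathcal F]=G,\qquad-\xi G\preceq\widehat G-G\preceq\xi G,\qquad\mathbb E[\xi^p\mid\mathcal F]\le\eta^p\tag{4.4}$$
*for a random variable $\xi\ge0$.*

*Proof.* If $k>R$, the result is exact and uses $R<k$ slices. Otherwise, the initialization and each refinement use $O(k)$ slices and $O(kR^3)$ operations. This gives the cost.

Suppose that $G\preceq H\preceq\kappa G$ at the start of a round. We have $e\eta/3<1/4$. By Lemma 4.3 and (2.1), the refined matrix lies between $G-H/4$ and $G+H/4$, except with probability $2e^{-p}$. The updated bound then satisfies
$$G\preceq H_{\mathrm{new}}\preceq G+H/2\preceq(1+\kappa/2)G .$$
Starting from Lemma 4.5, after $10p$ rounds we have $\kappa\le2+152e^{4p}2^{-10p}\le3$.

Apply Lemma 4.3 to the last call and take $\xi=3\zeta$. The total failure probability is at most $(4+20p+1)e^{-p}\le25pe^{-p}$. ∎

### 4.4. Error analysis on the tree

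The full algorithm computes the leaf Gramians exactly. It then runs the recursions of Section 3.1, first towards the root and then towards the leaves, with every Gram step replaced by Algorithm 4.2. It finishes with Lemma 3.2. Because each step is unbiased, the errors accumulate like $\sqrt d$.

**Theorem 4.7.** *Let an HTD of order $d$ on a binary tree be given, with mode sizes at most $N$ and representation ranks at most $R$. For $0<\varepsilon,\delta<1$, the algorithm above uses*
$$O\!\left(dNR^2+\frac{d^{3/2}R^{7/2}}{\varepsilon}\log^4\frac{2dR}{\delta}\right)$$
*operations. With probability at least $1-\delta$, it returns $\widetilde G_t\approx_\varepsilon G_t$ and $\widetilde G_t^c\approx_\varepsilon G_t^c$ for all nodes, and an $\varepsilon$-HSVD. In particular, (3.2) holds at every nonroot node.*

*Proof.* Choose
$$p=\lceil2\log(100dR/\delta)\rceil,\qquad\eta=\frac{\varepsilon}{2e^2\sqrt{pd}}.$$
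There are fewer than $3d$ Gram steps, so Proposition 4.6 gives the cost.

For the analysis, modify the process as follows. Whenever the event in Proposition 4.6 fails, let that step return the exact value of (3.1) on its current inputs. The modified and actual processes agree except with probability $75dpe^{-p}$. In the modified process, every step satisfies (4.4) conditionally on all earlier steps, where $G$ denotes the exact value on the current inputs.

Fix one Gramian $G_*$ of the HTD. Its expanded recursion contains $m<d$ steps, each occurring once. Number them in order of execution. Let $Z_j$ be the value of this expression when steps $1,\dots,j$ take their computed values and the other steps are evaluated exactly. Thus $Z_0=G_*$, and $Z_m$ is the computed approximation.

Let $\widehat G_j$ be the output of step $j$, and let $\overline G_j$ be the exact value on its inputs. The map (3.1) is bilinear and takes PSD arguments to PSD values. Hence there is an order-preserving linear map $\Psi_j$, determined before step $j$, such that
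$$Z_{j-1}=\Psi_j(\overline G_j),\qquad Z_j=\Psi_j(\widehat G_j).$$
By (4.4), the sequence $(Z_j)$ is a martingale, and
$$-\xi_jZ_{j-1}\preceq Z_j-Z_{j-1}\preceq\xi_jZ_{j-1},$$
where $\xi_j$ has conditional $L_p$ norm at most $\eta$. In particular, every $Z_j$ vanishes on $\ker G_*$.

Put $T_j=G_*^{\dagger/2}(Z_j-G_*)G_*^{\dagger/2}$ and $a_j=\|T_j\|_{L_p}$. Then $\|T_j-T_{j-1}\|_2\le\xi_j(1+\|T_{j-1}\|_2)$, so (2.4) gives
$$a_j^2\le e^2p\,\eta^2\sum_{i=0}^{j-1}(1+a_i)^2 .$$
Since $a_0=0$, induction shows that $a_j\le2e\eta\sqrt{pd}=\varepsilon/e<1$. By (2.1), $Z_m\approx_\varepsilon G_*$ except with probability $e^{-p}$.

A union bound over the Gramians gives a total failure probability of at most $78dpe^{-p}\le78de^{-p/2}\le\delta$. Lemma 3.2 completes the proof. ∎

### 4.5. Truncation and linear systems

The approximate Gramians are accurate enough for quasi-optimal truncation.

**Corollary 4.8.** *Suppose that the algorithm of Theorem 4.7 has succeeded. For any target ranks $s_t\le r\le R$, a further $O(dNR^2+dR^3r)$ operations produce an HTD $\widehat{\mathcal A}$ with representation ranks at most $s_t$ and*
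$$\|\mathcal A-\widehat{\mathcal A}\|^2\le\frac{1+\varepsilon}{1-\varepsilon}\sum_{t\ne\mathrm{root}}\sum_{i>s_t}\sigma_i(\mathcal A_t)^2\le\frac{1+\varepsilon}{1-\varepsilon}(2d-2)\|\mathcal A-\mathcal A^{\mathrm{best}}\|^2,$$
*where $\mathcal A^{\mathrm{best}}$ is a best approximation with hierarchical ranks at most $s_t$.*

*Proof.* We run the leaves-to-root truncation of [3] with approximate weights. Put $Z_t=F_t$ at a leaf and $Z_t=(S_{t_1}\otimes S_{t_2})B_t$ elsewhere. At a nonroot node, let $\widehat B_t$ contain the $s_t$ dominant left singular vectors of $Z_t(\widetilde G_t^c)^{1/2}$, or all of them if there are fewer. Put $S_t=\widehat B_t^\top Z_t$. At the root, put $\widehat B_t=Z_t$. Each interior node costs $O(R^3r)$.

The $\widehat B_t$ define nested orthonormal frames at the nonroot nodes. The corresponding orthogonal projectors $\pi_t$ commute, and $\widehat{\mathcal A}=\prod_t\pi_t\mathcal A$. Expanding the error as an orthogonal telescoping sum, with children before parents, gives
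$$\|\mathcal A-\widehat{\mathcal A}\|^2\le\sum_{t\ne\mathrm{root}}\|(I-\pi_t)\pi_{t_1}\pi_{t_2}\mathcal A\|^2=\sum_{t\ne\mathrm{root}}\|(I-\widehat B_t\widehat B_t^\top)Z_tE_t^\top\|^2,$$
where the factors $\pi_{t_1}\pi_{t_2}$ are omitted at the leaves.

Since $\widetilde G_t^c\approx_\varepsilon E_t^\top E_t$, each term is at most $(1+\varepsilon)/(1-\varepsilon)$ times the squared error of the best rank-$s_t$ approximation of $Z_tE_t^\top$. This matrix is obtained from $\mathcal A_t$ by multiplying by a matrix with orthonormal rows, so its singular values are at most those of $\mathcal A_t$. This proves the first inequality. The second follows from the Eckart–Young theorem. ∎

The Gram step also occurs outside tensor approximation. The Schur complement matrix in interior-point methods for semidefinite programming has the form (3.1) [24].

**Corollary 4.9.** *Let $A_1,\dots,A_R\in\mathbb R^{R\times R}$ be linearly independent, let $G_1,G_2$ be positive definite, and put $G_{ij}=\operatorname{tr}(A_i^\top G_1A_jG_2)$. With probability at least $1-\delta$, the system $Gx=b$ can be solved to relative accuracy $\tau$ in the $G$-norm using*
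$$O\bigl(R^{7/2}\log^{7/2}(2R/\delta)+R^3\log(1/\tau)\bigr)$$
*operations.*

*Proof.* Proposition 4.6, with $\eta=1/4$ and $p=\lceil2\log(100R/\delta)\rceil$, supplies $G\preceq H\preceq3G$. The iteration $x\leftarrow x+H^{-1}(b-Gx)$ contracts the error in the $G$-norm by a factor $2/3$. A product $Gx$ costs $O(R^3)$: form $G_1(\sum_jx_jA_j)G_2$ and take its inner products with the $A_i$. ∎

Forming $G$ classically costs $\Theta(R^4)$. Jiang et al. [25] reduce the amortized cost by maintaining an approximation along slowly changing iterates. Corollary 4.9 needs no earlier iterate.

### 4.6. Complexity

The algorithm also benefits from fast matrix multiplication. The contractions in a refinement form three batches, each a product of a matrix with at most $k$ rows and an $R\times R^2$ matrix. A batch splits into $O(k\sqrt R)$ products of shape $\lceil\sqrt R\rceil\times R\times R$, each of which costs $O(R^{2.05})$ [21]. The other work consists of $O(k)$ square products, each of cost $O(R^{2.38})$, and $O(R^3)$ further operations.

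Hence $R^{7/2}$ may be replaced by $R^{3.05}$ in Theorem 4.7. For comparison, the bounds of [21] give $O(R^{3.26})$ for an exact Gram step. Table 1 summarizes the results without fast multiplication.

**Table 1.** Exponent of $R$ on binary trees, for fixed $d\ge4$ and $N\le R$, without fast matrix multiplication.

| Task | Previous | This paper | Conditional lower bound |
|---|---|---|---|
| Hierarchical ranks | $4$ | $7/2$ | $10/3$ |
| $\varepsilon$-HSVD, fixed $\varepsilon>0$ | $4$ | $7/2$ | $7/2$ |
| $\varepsilon$-HSVD, $\varepsilon\le R^{-9}$ | $4$ | $4$ | $4$ |

## 5. Lower bounds

### 5.1. Reductions from clique detection

A 4-clique in a graph on $n$ vertices can be found by exhaustive search in $O(n^4)$ operations. Polynomially faster algorithms are known, but they use fast matrix multiplication [22]. The *combinatorial 4-clique hypothesis* (see [23]) asserts that without it, no algorithm achieves $O(n^{4-\gamma})$ for any $\gamma>0$.

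We take the hypothesis to cover randomized algorithms in our cost model. As usual, the restriction "without fast matrix multiplication" is informal. The reductions below are unconditional and themselves use only classical linear algebra.

**Theorem 5.1.** *Suppose that an algorithm performs one of the following tasks in $T(R)$ operations, with success probability at least $2/3$, on binary HTDs of order at most four with mode sizes and representation ranks at most $R$. Then 4-cliques in graphs on $n$ vertices can be detected with high probability at the stated cost.*

*(a) Computing an $\varepsilon$-HSVD, for any $\varepsilon<1$: cost $\widetilde O\bigl(n^{1/2}(T(2n)+n^3)\bigr)$.*

*(b) Computing the hierarchical ranks: cost $\widetilde O\bigl(n^{2/3}(T(2n)+n^3)\bigr)$.*

*(c) Computing $\|\mathcal A\|$ to relative accuracy $R^{-9}$: cost $\widetilde O(T(2n)+n^3)$.*

*(d) Truncating to representation ranks at most $r\le n$, with error at most a finite multiple of the best possible: cost $\widetilde O\bigl((n/r)(T(n)+n^3+r^4)\bigr)$.*

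*Proof.* Let $\mathcal C\in\{0,1\}^{n\times n\times n}$ indicate the ordered triangles of the graph. For a group of $k$ vertices, let $\Lambda\in\{0,1\}^{k\times n}$ contain their rows of the adjacency matrix. Define
$$\mathcal M_{abc}=\sum_{x,y,z}\Lambda_{ax}\Lambda_{by}\Lambda_{cz}\,\mathcal C_{xyz}.$$
Then $\mathcal M_{aaa}$ is six times the number of 4-cliques containing $a$. The tensor $\mathcal M$ has an HTD on the tree $((1,2),3)$, with leaf frames $\Lambda$, transfer tensor $\mathcal C$ at $\{1,2\}$, and the identity matrix at the root.

We split the vertices into $O(n/k)$ groups of size at most $k$ and test the diagonal of $\mathcal M$ for each. Every test is repeated $O(\log n)$ times and decided by majority. Each input below can be written down in $O(n^3)$ operations. Sums of HTDs are formed by concatenating leaf frames and taking block diagonal transfer tensors.

(a) Take $k=\lfloor\sqrt n\rfloor$, and use $[\Lambda\ \ I_k]$ as the frame at leaves 1 and 2. At $t=\{1,2\}$, use the block diagonal tensor whose blocks are $\mathcal C$ and the identity $I_{k^2}$ reshaped to size $k\times k\times k^2$. Use identity matrices at leaf 3 and at the root. All dimensions are at most $2n$, and
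$$E_t=I,\qquad\mathcal A_t=[M\ \ I_{k^2}],\qquad M_{(a,b),z}=\sum_{x,y}\Lambda_{ax}\Lambda_{by}\mathcal C_{xyz}.$$
In any $\varepsilon$-HSVD, the columns of $Y_t=V_t$ form a basis of the row space of $\mathcal A_t$. Thus $Y_t^\top=[SM\ \ S]$ for an invertible matrix $S$. We recover $M$ in $O(n^3)$ operations, and then $\mathcal M_{aaa}=\sum_z\Lambda_{az}M_{(a,a),z}$.

(b) Take $k=\lfloor n^{1/3}\rfloor$ and
$$\mathcal A=\mathcal M\otimes e_0+\sum_{a,b,c\text{ not all equal}}e_a\otimes e_b\otimes e_c\otimes e_{(a,b,c)}.$$
On the tree $(((1,2),3),4)$, each of the two summands has representation ranks at most $n$. The rank of $\mathcal A_{\{4\}}$ is $k^3-k$ if the diagonal of $\mathcal M$ vanishes, and $k^3-k+1$ otherwise.

(c) Take $k=n$ and $\mathcal D=\sum_ae_a\otimes e_a\otimes e_a$. The tensors $\mathcal M\pm\mathcal D$ have representation ranks $2n$, and
$$\|\mathcal M+\mathcal D\|^2-\|\mathcal M-\mathcal D\|^2=4\sum_a\mathcal M_{aaa}.$$
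Both squared norms are at most $4n^9$. Relative accuracy $(2n)^{-9}$ therefore determines each of them to within less than one.

(d) Take $k=r$. All hierarchical ranks of $\mathcal M$ are at most $r$, so the truncation must represent $\mathcal M$ exactly. Its $r$ diagonal entries can be evaluated from the output in $O(r^4)$ operations. ∎

Under the hypothesis, parts (a)–(c) give the last column of Table 1. For its last row, note that an $\varepsilon$-HSVD determines $\|\mathcal A\|$ to relative accuracy $\varepsilon$. Part (d) shows that for $r=R^\gamma$ with $0<\gamma<1$, the exponent of the term $R^3r$ in Corollary 4.8 cannot be lowered. For $\gamma>1/2$, writing down a truncation is therefore more expensive than finding all the singular values.

### 5.2. The number of contractions

Algorithm 4.2 accesses the transfer tensor only through contractions with vectors. Among such algorithms, it is unconditionally optimal in both $R$ and the accuracy, up to logarithmic factors.

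**Proposition 5.2.** *Let $R$ be sufficiently large and $0<\varepsilon\le1/60$. Suppose that an algorithm accesses an $R\times R\times R$ tensor only by adaptively contracting one of its modes with a vector. If, for every input, it returns $\widetilde G\approx_\varepsilon B^\top B$ with probability at least $2/3$, then it needs $\Omega(\min\{R,\sqrt R/\varepsilon\})$ contractions in the worst case.*

*Proof.* Put $m=\lfloor\min\{R,\sqrt R/(30\varepsilon)\}\rfloor\ge\sqrt R$. Let the tensor be Gaussian on its leading $m\times m\times R$ block and zero elsewhere. Fix the random choices of the algorithm, and suppose that it makes at most $m/2$ contractions.

Within the block, let $\mathrm K_i$ be the orthogonal complement of the vectors used in mode $i$. The answers determine the component of the tensor orthogonal to $\mathrm K_1\otimes\mathrm K_2\otimes\mathrm K_3$. By induction on the queries, the remaining component is conditionally Gaussian. Hence the compression of $G=B^\top B$ to $\mathrm K_3$ is a known matrix plus $Z^\top Z$, where $Z$ is an $a\times b$ Gaussian matrix with $a\ge m^2/4$ and $b\ge R/2$.

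Given the first column $z$ of $Z$, the off-diagonal entries in the first row of $Z^\top Z$ are independent centered normal variables of variance $\|z\|^2$. Shifting such a vector does not increase its probability of lying in a ball around the origin. So whatever the output is, with probability $1-o(1)$,
$$\|\widetilde G-G\|_2\ge\tfrac12\sqrt{ab}\ge m\sqrt{R/32}.$$
On the other hand, (2.5) gives $\|G\|_2\le5m^2$ with probability $1-o(1)$. Success would then require
$$\|\widetilde G-G\|_2\le5\varepsilon m^2\le m\sqrt R/6<m\sqrt{R/32}.$$
The algorithm thus succeeds with probability $o(1)$. ∎

## 6. Conclusions

All hierarchical singular values of a binary HTD can be computed to fixed relative accuracy with rank exponent $7/2$, regardless of how the representation is conditioned. Each Gram step treats about $\sqrt R$ directions of one mode exactly and samples about $\sqrt R$ slices along another. Under the combinatorial 4-clique hypothesis, this exponent is optimal without fast matrix multiplication when the changes of basis are part of the output.

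Several questions remain open. If only the ranks or the singular values are wanted, our bounds leave the exponent between $10/3$ and $7/2$. We do not know whether the factor $d^{3/2}$ can be reduced to $d$, or whether the exponent $q+1+1/q$ of Theorem 4.2 is attainable for singular values. We have not optimized the constants and logarithmic factors, analyzed rounding errors, or run experiments. The ranks at which the method pays off in practice remain to be determined.
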